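\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathcal{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Accelerated Sampling for the Linear Feasibility Problem:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Morshed, Islam and Noor-E-Alam stated two accelerated error bounds for their \textit{Accelerated Sampling Kaczmarz Motzkin} (ASKM) algorithm for linear inequalities. We show that their theorem is false, so it has no proof at its stated strength. Both bounds fail on a system with one unknown, for every sample size. We then prove a corrected theorem. It keeps their parameter sequences and the form of both bounds, and it covers every consistent system and every sample size. However, it uses the Hoffman constant in place of the smallest eigenvalue, measures the initial error by a Lagrange multiplier, and concerns a modified update with the same order of cost. Examples show that none of these three changes can be omitted. The proof uses one sign condition, a random restart and a hyperbolic substitution. It also yields the theorem of Liu and Wright for linear equations, with their algorithm and constants unchanged.\\

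\textit{\textbf{Keywords:}} Kaczmarz Method, Nesterov's Acceleration, Hildreth's Method, Hoffman Constant, Random Restart

\textit{\textbf{MSC 2010:}} 90C05, 65F10, 90C25, 15A39, 68W20

\section{Introduction}
\label{sec:intro}
The \textit{Linear Feasibility} (LF) problem asks for a solution of
\begin{align}
\label{eq:lf}
Ax \leq b, \qquad A \in \R^{m\times n},\ b \in \R^m .
\end{align}
We assume that a solution exists and that the rows $a_1^T,\dots,a_m^T$ of $A$ have unit length. We study methods that read a small random sample of rows in each iteration.

Strohmer and Vershynin \cite{sv} proved that the randomized Kaczmarz method converges linearly on consistent equations. Leventhal and Lewis \cite{ll} extended this to \eqref{eq:lf}, with a rate governed by the Hoffman constant \cite{hoffman}. The \textit{Sampling Kaczmarz Motzkin} (SKM) method of De Loera, Haddock and Needell \cite{skm} draws $\beta$ rows and projects onto the most violated one.

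For equations, Liu and Wright \cite{lw} and Lee and Sidford \cite{ls} accelerated the Kaczmarz method by adapting Nesterov's coordinate scheme \cite{nesterov}. Tu et al.\ \cite{tu} and Gower et al.\ \cite{gower} gave short Lyapunov analyses of versions with constant parameters. Morshed, Islam and Noor-E-Alam \cite{askm} combined the scheme of Liu and Wright with SKM, and asserted that bounds of the same form hold for inequalities. This assertion, their Theorem~1, is our subject. Their later paper \cite{paskm} analyzes different parameters through the Hoffman constant, and our counterexample does not concern it.

A second line of work treats the projection onto \eqref{eq:lf} through its dual, starting with Hildreth \cite{hildreth}. Accelerated proximal coordinate methods \cite{approx,apcg} apply to this dual. With scheduled restarts they converge linearly under a quadratic growth condition; see Fercoq and Qu \cite{fq}, Li and Lin \cite{lilin}, and Necoara and Fercoq \cite{nf}. These are the closest results to our corrected theorem, and the possibility of accelerating LF in this way is already contained in them.

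In this work, we show that Theorem~1 of \cite{askm} is false. The reason is that redundant constraints can increase the smallest eigenvalue of $A^TA$, and hence the claimed speed, while the algorithm must still wait to sample a violated row. We then modify the update so that bounds of the same form are true and have a short proof. Compared with \cite{lw,askm}, the proof needs no trace estimate and no matrix recurrence. Compared with the dual approach, it needs no dual objective, no growth condition for that objective and no division into epochs. Section~\ref{sec:alg} describes the algorithms, Section~\ref{sec:conv} proves the corrected theorem, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:concl} concludes.

\section{ASKM and ASKH Algorithms}
\label{sec:alg}
\subsection{Notation}
Let $P=\{x: Ax\le b\}$, let $\proj$ be the Euclidean projection onto $P$, and let $\dist(x)=\|x-\proj(x)\|$. We write $G=(A^TA)^{\dagger}$ and $\|x\|_G^2=x^TGx$. The smallest nonzero eigenvalue of $A^TA$ is $\lambda_{\min}$, and $A_\tau$ consists of the rows indexed by $\tau$. Hoffman's theorem \cite{hoffman} states that there is a finite constant $L$ with
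\begin{align}
\label{eq:hoffman}
\dist(x)\le L\,\|(Ax-b)^+\| \qquad\text{for all } x\in\R^n ,
\end{align}
and we take the least one. A \emph{multiplier at} $x^*\in P$ is a vector $u\in\R^m$ with $u\ge0$ and with $u_i=0$ whenever $a_i^Tx^*<b_i$.

Both algorithms take a sample size $\beta\in\{1,\dots,m\}$ and numbers $\lambda\ge0$, $\zeta>0$. As in \cite{askm}, we always assume $\lambda\beta\zeta<m^2$. Put
\begin{align*}
p=\frac{\zeta}{m},\quad q=\frac{\lambda\beta}{m},\quad \omega=\frac{\beta}{\zeta},\quad s=\sqrt{pq}<1,\quad \sigma_1=1+\frac s2,\quad \sigma_2=1-\frac s2 .
\end{align*}
Starting from $\gamma_{-1}=0$, define $\gamma_k$ (the larger root), $\beta_k$ and $\alpha_k$ by
\begin{align}
\label{eq:par}
\gamma_k^2-p\gamma_k=(1-q\gamma_k)\gamma_{k-1}^2,\qquad \beta_k=1-q\gamma_k,\qquad \alpha_k=\frac{p\beta_k}{\gamma_k(1-pq)} .
\end{align}
These are the sequences of \cite{askm}. There the right side of the first equation has an extra factor $d/\beta$, and the proof sets $d=\beta$.

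\subsection{The two updates}
Algorithm~\ref{alg:askm} is the method of \cite{askm}. Algorithm~\ref{alg:askh} is the modification, which we call \textit{Accelerated Sampling Kaczmarz Hildreth} (ASKH). All random choices are independent.

\begin{algorithm}[ht]
\caption{ASKM$(A,b,x_0,\beta,\lambda,\zeta)$}
\label{alg:askm}
\begin{algorithmic}
\STATE $v_0=x_0$;
\FOR{$k=0,1,\dots$}
\STATE $y_k=\alpha_kv_k+(1-\alpha_k)x_k$;
\STATE Draw a uniformly random set $\tau_k$ of $\beta$ rows;
\STATE Select $i\in\tau_k$ maximizing $(a_i^Tx_k-b_i)^+$, and put $g=(a_i^Ty_k-b_i)^+a_i$;
\STATE $x_{k+1}=y_k-g$, \quad $v_{k+1}=\beta_kv_k+(1-\beta_k)y_k-\gamma_kg$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{ASKH$(A,b,x_0,\beta,\lambda,\zeta)$}
\label{alg:askh}
\begin{algorithmic}
\STATE $v_0=x_0$, \quad $z_0=0\in\R^m$;
\FOR{$k=0,1,\dots$}
\STATE $y_k=\alpha_kv_k+(1-\alpha_k)x_k$;
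\STATE With probability $\beta_k$ put $(v,z)=(v_k,z_k)$; otherwise \emph{restart}: $(v,z)=(y_k,0)$;
\STATE Draw a uniformly random set $\tau_k$ of $\beta$ rows;
\STATE Put $t_i=\max\{\gamma_k(a_i^Ty_k-b_i),\,-z_i\}$ for $i\in\tau_k$, and $t_i=0$ otherwise;
\STATE $x_{k+1}=y_k-A^Tt/(\omega\gamma_k)$, \quad $v_{k+1}=v-A^Tt$, \quad $z_{k+1}=z+t$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

ASKH differs from ASKM in three ways. It uses all the sampled rows. It may take back earlier corrections, whose totals are stored in $z$, as in Hildreth's method. Finally, it chooses at random between $v_k$ and $y_k$ where ASKM averages them. Both methods cost $O(\beta n)$ operations per iteration, if clearing an entry of $z$ is charged to the step that wrote it. ASKH stores $m$ additional numbers.

\section{Convergence Analysis}
\label{sec:conv}
For SKM it is known \cite{skm} that $\E\dist(x_k)^2\le(1-1/(mL^2))^k\dist(x_0)^2$. The improvement asserted for ASKM reads as follows.

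\begin{claim}[Theorem 1 of \cite{askm}]
Let $P$ be full dimensional, let $\zeta$ be the condition number of $A$, let $\lambda\in[0,\lambda_{\min}]$, and let $x^*$ be the limit of the ASKM iterates. Then for all $k\ge1$,
\begin{align}
\label{eq:claim}
\E\|v_k-x^*\|_G^2\le\frac{4\|x_0-x^*\|_G^2}{(\sigma_1^k+\sigma_2^k)^2},\qquad
\E\|x_k-x^*\|^2\le\frac{4\lambda\|x_0-x^*\|_G^2}{\zeta\,(\sigma_1^k-\sigma_2^k)^2}.
\end{align}
\end{claim}

Theorem~\ref{th:false} below refutes both inequalities. To state the correction, let $c_k$ be the latest restart point of ASKH. That is, $c_0=x_0$, and $c_{k+1}$ equals $y_k$ if iteration $k$ restarts and $c_k$ otherwise. Put $x_k^*=\proj(c_k)$. For $y\in\R^n$, let $u(y)$ be the shortest multiplier at $\proj(y)$ with $A^Tu(y)=y-\proj(y)$; it exists by Lemma~\ref{lem:mult}.

\begin{remark}
The sequences \eqref{eq:par} and the two-term form of our Lyapunov function come from \cite{nesterov,lw,askm}. For $\lambda=0$ there are no restarts, and ASKH is the method of Fercoq and Richt\'arik \cite{approx} applied to the dual projection problem, apart from the initial parameter. Replacing an outer loop by a coin toss is familiar from \cite{loopless}, and random resets of momentum are used for acceleration in \cite{fw}. Lemma~\ref{lem:mult} is a form of the known dual description of Hoffman constants; see \cite{pvz}. The observation we add is that a restart with probability exactly $1-\beta_k$ makes the Lyapunov inequality of Liu and Wright valid for inequalities.
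\end{remark}

\begin{theorem}
\label{th:main}
Let $\lambda\in[0,L^{-2}]$. Let $\zeta$ satisfy $\|A_\tau\|^2\le\beta/\zeta$ for all sets $\tau$ of $\beta$ rows; the value $\zeta=1$ always does. Put $R=\|u(x_0)\|\le L\dist(x_0)$. Then for all $k\ge1$ the ASKH iterates satisfy
\begin{align}
\label{eq:main}
\E\|v_k-x_k^*\|_G^2\le\frac{4R^2}{(\sigma_1^k+\sigma_2^k)^2},\qquad
\E\|x_k-x_k^*\|^2\le\frac{4\lambda R^2}{(\sigma_1^k-\sigma_2^k)^2}.
\end{align}
For $\lambda=0$ the last fraction means its limit, $4m^2R^2/(\beta\zeta k^2)$.
\end{theorem}

Since $x_k^*\in P$, the second inequality also bounds $\E\dist(x_k)^2$. The proof uses three lemmas, which treat a restart, a sampled step and the scalar sequences.

\begin{lemma}
\label{lem:mult}
For every $y\in\R^n$, the vector $u(y)$ exists and $\|u(y)\|\le L\dist(y)$.
\end{lemma}

\begin{proof}
Let $e=y-\proj(y)$, and let $I$ be the set of rows active at $\proj(y)$. The set
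\[
K=\{A^Tu:\ u \text{ is a multiplier at }\proj(y),\ \|u\|\le L\|e\|\}
\]
is compact and convex, with support function $h\mapsto L\|e\|\,\|(A_Ih)^+\|$. Given $h$, take $\varepsilon>0$ so small that $x=\proj(y)+\varepsilon h$ satisfies all rows outside $I$. Using $\langle e,\proj(x)-\proj(y)\rangle\le0$ and then \eqref{eq:hoffman}, we get
\[
\varepsilon\langle e,h\rangle\le\langle e,x-\proj(x)\rangle\le\varepsilon L\|e\|\,\|(A_Ih)^+\| .
\]
So no hyperplane strictly separates $e$ from $K$, and $e\in K$.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $\zeta$ be as in Theorem~\ref{th:main}, and let $u$ be a multiplier at $x^*\in P$. Fix $y_k$ and $z$ in iteration $k$ of ASKH, and put $w=u-z$ and $e=y_k-x^*$. Averaging over $\tau_k$,
\[
\E\big[\|u-z_{k+1}\|^2+\omega\gamma_k^2\|x_{k+1}-x^*\|^2\big]\le\|w\|^2+\omega\gamma_k^2\|e\|^2-2\omega p\gamma_k\langle A^Tw,e\rangle .
\]
\end{lemma}

\begin{proof}
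We have $\gamma_k(a_i^Ty_k-b_i)\le\gamma_ka_i^Te$ and $-z_i\le w_i$. At least one of these is an equality, because $u$ is a multiplier at $x^*$. For $i\in\tau_k$, the number $t_i$ is the larger of the two left sides, so it lies between the two right sides:
\begin{align}
\label{eq:sign}
(t_i-w_i)(t_i-\gamma_ka_i^Te)\le0 .
\end{align}
Expanding the squares, and using $\|A^Tt\|^2\le\omega\|t\|^2$ and then \eqref{eq:sign}, gives
\begin{align*}
\|w-t\|^2+\omega\gamma_k^2\Big\|e-\frac{A^Tt}{\omega\gamma_k}\Big\|^2
&\le\|w\|^2+\omega\gamma_k^2\|e\|^2+2\sum_{i\in\tau_k}t_i(t_i-w_i-\gamma_ka_i^Te)\\
&\le\|w\|^2+\omega\gamma_k^2\|e\|^2-2\gamma_k\sum_{i\in\tau_k}w_i\,a_i^Te .
\end{align*}
Each row belongs to $\tau_k$ with probability $\beta/m=\omega p$, and the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:par}
The sequences \eqref{eq:par} satisfy $\gamma_k\ge p$, $\alpha_k,\beta_k\in(0,1]$ and
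\begin{align}
\label{eq:alpha}
\frac{1-\alpha_k}{\alpha_k}=\frac{\gamma_k-p}{p\beta_k}=\frac{\gamma_{k-1}^2}{p\gamma_k}.
\end{align}
For $k\ge1$, the product $\pi_k=\beta_0\cdots\beta_{k-1}$ satisfies
\begin{align}
\label{eq:pi}
\pi_k\le\frac{4}{(\sigma_1^k+\sigma_2^k)^2},\qquad \frac{\pi_k}{\omega\gamma_{k-1}^2}\le\frac{4\lambda}{(\sigma_1^k-\sigma_2^k)^2}.
\end{align}
\end{lemma}

\begin{proof}
The quadratic $\gamma(\gamma-p)-(1-q\gamma)\gamma_{k-1}^2$ is nonpositive at $p$ and, if $q>0$, positive at $1/q>p$. Hence $\gamma_k\ge p$ and $\beta_k\in(0,1]$. Rearranging \eqref{eq:par} gives \eqref{eq:alpha}, and so $\alpha_k\in(0,1]$.

By continuity it suffices to prove \eqref{eq:pi} for $\lambda>0$. Since $\lambda\omega=q/p$, the recurrence can be written as $1-\lambda\omega\gamma_k^2=\beta_k(1-\lambda\omega\gamma_{k-1}^2)$. Thus $\pi_k=1-\lambda\omega\gamma_{k-1}^2$, and there are $0=\varphi_0<\varphi_1<\cdots$ with
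\[
\pi_k=\frac1{\cosh^2\varphi_k},\qquad \lambda\omega\gamma_{k-1}^2=\tanh^2\varphi_k .
\]
The left sides in \eqref{eq:pi} are then $1/\cosh^2\varphi_k$ and $\lambda/\sinh^2\varphi_k$. The equation $1-\beta_k=q\gamma_k$ becomes
\[
\cosh^2\varphi_{k+1}-\cosh^2\varphi_k=s\sinh\varphi_{k+1}\cosh\varphi_{k+1}=\tfrac s2\,(\cosh^2)'(\varphi_{k+1}).
\]
Convexity of $\cosh^2$ gives $\varphi_{k+1}-\varphi_k\ge s/2$, so $\varphi_k\ge ks/2$. Finally, $2\cosh(ks/2)\ge\sigma_1^k+\sigma_2^k$ and $2\sinh(ks/2)\ge\sigma_1^k-\sigma_2^k$, as one sees by comparing powers of $s$ with $k^j/j!\ge\binom kj$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $w_k=u(c_k)-z_k$. The algorithm maintains $v_k=c_k-A^Tz_k$, so $A^Tw_k=v_k-x_k^*$. Define
\[
\Phi_k=\|w_k\|^2+\omega\gamma_{k-1}^2\|x_k-x_k^*\|^2,\qquad\text{so that}\quad \Phi_0=R^2 .
\]
Condition on everything before iteration $k$, and write $e=y_k-x_k^*$ and $\kappa=\omega(\gamma_k^2-2p\gamma_k)$.

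If there is no restart, apply Lemma~\ref{lem:step} with $u(c_k)$ and $x_k^*$. Since $A^Tw_k=e+(v_k-y_k)$, the mean of $\Phi_{k+1}$ is at most
\[
\|w_k\|^2+\kappa\|e\|^2-2\omega p\gamma_k\langle v_k-y_k,e\rangle .
\]
If there is a restart, which requires $\lambda>0$, apply Lemma~\ref{lem:step} with $u(y_k)$, $\proj(y_k)$ and $z=0$. By Lemma~\ref{lem:mult} and $L^2\le\lambda^{-1}$, the mean of $\Phi_{k+1}$ is at most
\[
(\lambda^{-1}+\kappa)\dist(y_k)^2\le(\lambda^{-1}+\kappa)\|e\|^2 .
\]
Here we used $x_k^*\in P$ and $\lambda^{-1}+\kappa\ge\lambda^{-1}-\omega p^2=(1-s^2)/\lambda>0$.

Average the two bounds with weights $\beta_k$ and $1-\beta_k=\lambda\omega p\gamma_k$:
\[
\E\Phi_{k+1}\le\beta_k\|w_k\|^2+\omega(\gamma_k^2-p\gamma_k)\|e\|^2-2\beta_k\omega p\gamma_k\langle v_k-y_k,e\rangle .
\]
For $\lambda=0$ this follows from the first bound alone, by adding $\omega p\gamma_k\|e\|^2\ge0$. Now $\gamma_k^2-p\gamma_k=\beta_k\gamma_{k-1}^2$ by \eqref{eq:par}, and $p\gamma_k(v_k-y_k)=\gamma_{k-1}^2(y_k-x_k)$ by \eqref{eq:alpha}. Therefore
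\[
\E\Phi_{k+1}\le\beta_k\Big[\|w_k\|^2+\omega\gamma_{k-1}^2\big(\|e\|^2+2\langle x_k-y_k,e\rangle\big)\Big]\le\beta_k\Phi_k ,
\]
because the inner bracket equals $\|x_k-x_k^*\|^2-\|x_k-y_k\|^2$.

Taking full expectations gives $\E\Phi_k\le\pi_kR^2$. Since $AGA^T$ is an orthogonal projector, $\|v_k-x_k^*\|_G\le\|w_k\|$. Both bounds in \eqref{eq:main} now follow from \eqref{eq:pi}.
\end{proof}

\begin{remark}
With $\zeta=1$ and $\lambda$ of the order of $L^{-2}$, ASKH reduces $\E\dist(x_k)^2$ by a factor $\epsilon$ in $O(mL\beta^{-1/2}\log(2/\epsilon))$ iterations. The SKM bound above gives $O(mL^2\log(2/\epsilon))$. One may also apply an SKM projection to $x_{k+1}$ at the end of each iteration. This cannot increase $\Phi_{k+1}$, so Theorem~\ref{th:main} remains true.
\end{remark}

\begin{remark}
The iterates $x_k$ have a single feasible limit. For $\lambda=0$ we have $x_k^*=\proj(x_0)$ for all $k$, and the second bound in \eqref{eq:main} is summable. For $\lambda>0$, nonexpansiveness of $\proj$ gives
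\[
\|x_{k+1}^*-x_k^*\|\le\|y_k-x_k^*\|\le\|x_k-x_k^*\|+\|A\|\,\|w_k\| ,
\]
and the right side has root mean square $O(\sigma_1^{-k})$. Summing, we find that $x_k^*$ and $x_k$ converge almost surely to a point $x^*\in P$, with $\E\|x_k-x^*\|^2=O(\sigma_1^{-2k})$.
\end{remark}

The Claim was meant to generalize the following theorem on equations, which our proof gives in full.

\begin{corollary}[Liu and Wright, Theorem 5.1 of \cite{lw}]
\label{cor:lw}
Let $Ax=b$ be consistent, and let $x^*$ be its solution nearest to $x_0$. Run Algorithm~\ref{alg:askm} without positive parts, with $\beta=\zeta=1$ and $\lambda\in[0,\lambda_{\min}]$. Then \eqref{eq:claim} holds.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:askh} with $t_i=\gamma_k(a_i^Ty_k-b_i)$ for $i\in\tau_k$. Take $P=\{x:Ax=b\}$, $L=\lambda_{\min}^{-1/2}$ and $u(y)=(A^T)^\dagger(y-\proj(y))$. Then $A^Tu(y)=y-\proj(y)$, $\|u(y)\|\le L\dist(y)$, and \eqref{eq:sign} holds with equality. The proof of Theorem~\ref{th:main} used nothing else about $u$ or the values $t_i$, so \eqref{eq:main} holds. Here $R=\|x_0-x^*\|_G$. Also $x_k^*=x^*$, since all iterates lie in $x_0+\operatorname{range}(A^T)$.

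Now fix the sampled rows and average over the restart coins. The updates are affine, and coin $k$ is independent of $(x_k,v_k)$. So the averaged iterates are exactly those of Algorithm~\ref{alg:askm} without positive parts. Jensen's inequality gives \eqref{eq:claim}.
\end{proof}

\section{Counterexamples}
\label{sec:ex}
We first refute the Claim, and then examine the differences between it and Theorem~\ref{th:main}.

\subsection{ASKM on a system with one unknown}
Let $n=1$, and consider the $m$ constraints and starting point
\begin{align}
\label{eq:ex}
x\le0,\quad x\le1,\quad\dots,\quad x\le1;\qquad x_0=1 .
\end{align}
The rows have unit length and $P=(-\infty,0]$ is full dimensional. The condition number is $1$, $\lambda_{\min}=m$, $G=1/m$ and $L=1$.

\begin{theorem}
\label{th:false}
Let $\beta\ge1$ and $m\ge4\beta$. Run ASKM on \eqref{eq:ex} with $\lambda=\lambda_{\min}$ and $\zeta=1$. Then $x_k$ and $v_k$ converge almost surely to $x^*=0$, and both inequalities in \eqref{eq:claim} fail for all large $k$.
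\end{theorem}

\begin{proof}
Here $s^2=\beta/m\le1/4$ and $1-\beta_k=\beta\gamma_k$. By Lemma~\ref{lem:par}, $\gamma_k\ge1/m$ and $\alpha_k,\beta_k\in(0,1]$.

We check by induction that $0\le x_k\le v_k\le1$ and $v_k>0$. These inequalities give $0<y_k\le v_k$, so only row~1 is violated at $y_k$. If another row is selected, then $x_{k+1}=y_k\le v_{k+1}\le v_k$. If row~1 is selected, then $x_{k+1}=0$ and
\[
0<v_{k+1}=\beta_kv_k+(\beta-1)\gamma_ky_k\le(1-\gamma_k)v_k\le(1-1/m)v_k .
\]
Almost surely, row~1 is sampled in two consecutive iterations infinitely often. If it is not selected in the first of the two, then $x_{k+1}>0$ and it is selected in the second. Hence $v_k\to0$ and $x_k\to0$.

With probability $(1-\beta/m)^k=(1-s^2)^k$, row~1 is absent from the first $k$ samples, and then $x_k=v_k=1$. So the two inequalities in \eqref{eq:claim} would imply, respectively,
\begin{align}
\label{eq:contra}
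(1-s^2)^k\le\frac{4}{(\sigma_1^k+\sigma_2^k)^2},\qquad (1-s^2)^k\le\frac{4}{(\sigma_1^k-\sigma_2^k)^2}.
\end{align}
Both right sides are $O(\sigma_1^{-2k})$. But $0<s\le1/2$ gives
\[
(1-s^2)\sigma_1^2\ge(1-s^2)(1+s)=1+s(1-s-s^2)>1 ,
\]
so both inequalities in \eqref{eq:contra} fail for large $k$.
\end{proof}

For example, take $m=4$, $\beta=1$ and $k=10$. The left sides in \eqref{eq:contra} exceed $0.056$, while the right sides are below $0.047$.

The proof is unaffected by the rule for breaking ties, or by selecting the row according to the residual at $y_k$. It also works for any value $d>0$ of the extra parameter in \cite{askm}, since the bounds on $\gamma_k,\alpha_k,\beta_k$ follow in the same way. The example locates an invalid step in \cite{askm}: at $k=0$, inequality (31) of that paper reads $-1/m\le-1$.

\subsection{Why the statement and the update must change}
Below we use $\sigma_1^k-\sigma_2^k\ge ks$. It shows that the second bound in \eqref{eq:main} is at most $4m^2R^2/(\beta\zeta k^2)$ for every $\lambda$.

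\paragraph{The range of $\lambda$.}
Take \eqref{eq:ex} with $\beta=\zeta=1$. Any method that stays at $x_0$ until it samples a violated row has $\E\dist(x_k)^2\ge(1-1/m)^k$. For fixed $\lambda>1=L^{-2}$ and large $m$,
\[
\sigma_1^{-2}=1-\sqrt\lambda/m+O(m^{-2})<1-1/m .
\]
So the range $[0,L^{-2}]$ in Theorem~\ref{th:main} cannot be enlarged by any constant factor.

\paragraph{The initial error.}
In the same setting, let $m=2k>32$. Then $\E\dist(x_k)^2\ge1/2$. Replacing $R^2$ by $\|x_0-\proj(x_0)\|_G^2=1/m$ would give a bound of at most $16/m<1/2$, however small $\lambda$ is.

\paragraph{The update.}
Let $A=I_m$, $b=0$ and $x_0=(1,\dots,1)^T$, so that $L=\lambda_{\min}=1$ and $R^2=m$. Take $\zeta=1$, which is also the condition number. In ASKM a coordinate stays equal to $1$ until its row is selected, so $\dist(x_k)^2\ge m-k$. For $m=2k$ and $\beta>32$, this exceeds $4m^2R^2/(\beta k^2)=16m/\beta$. Thus ASKM violates \eqref{eq:main} as well, and the update has to change if the dependence on $\beta$ is to be kept.

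\paragraph{The meaning of $\zeta$.}
Start from the last example with $m\ge2$. Append two unknowns, initially zero, and two rows $(\cos\theta,\pm\sin\theta)$ in these unknowns, with right side zero. This leaves $R$ unchanged, while the condition number tends to infinity as $\theta\to0$. If $\zeta$ were the condition number, the bound on $x_1$ for $\lambda=0$ and $\beta=1$ would tend to zero. Yet a step along one row leaves $\dist(x_1)\ge1$.

\section{Conclusion}
\label{sec:concl}
The convergence theorem stated for ASKM in \cite{askm} is false, even in one dimension. Bounds of the same form hold for all consistent systems of inequalities and all sample sizes, provided that they are expressed through the Hoffman constant and a multiplier, and that the update uses Hildreth corrections and random restarts. The same short argument proves the theorem of Liu and Wright. We have proved no general rate for the unmodified ASKM iteration on inequalities. In particular, we leave open whether, for $\beta=\zeta=1$ and $\lambda=L^{-2}$, it needs only $O(mL\log(2/\epsilon))$ iterations.

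\end{document}
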